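# On integer stochastic approximation in an arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND OVERALL ASSUMPTIONS

Let $M:\mathbb Z^p\to\mathbb R^p$ be an unknown function. An observation at the point $x$ in step $n$ returns $M(x)+e_n(x)$, where the random functions $e_1,e_2,\dots$ are independent and have zero means. We always assume that

$$\text{for each }x\text{ there is an }s>1\text{ with }\sup_n E|e_n(x)|^s<\infty .\tag{1}$$

For estimates of error probabilities we need more:

$$\text{for each }x\text{ there is a }\lambda>0\text{ with }\sup_n E\exp(\lambda|e_n(x)|)<\infty .\tag{2}$$

Every function $M$ considered is assumed to attain $\min|M|$ at a single point $\theta^*=\theta^*(M)$, which is to be found.

A *procedure* chooses the observational points and the estimates $\Theta_n$ as measurable, possibly randomized, functions of the data. It *solves* a class $\mathfrak M$ if, for each $M\in\mathfrak M$ and all errors satisfying (1), almost surely $\Theta_n=\theta^*$ eventually and only finitely many distinct points are ever observed. The second requirement separates stochastic approximation from exhaustive search.

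We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $[x]$ for the coordinatewise integer part, and $\iota=(1,0,\dots,0)^T$. Further, $Q(x)=[x]+[0,1]^p$ and $D(v,R)=\{x\in\mathbb Z^p:|x-v|\le R\}$. For a symmetric positive definite matrix $G$, the ratio of its largest and smallest eigenvalues is $\Lambda(G)$.

Section 2 recalls the main theorem of Dupač and Herkenrath [8] and their conjecture. In Section 3 we weaken the assumptions of that theorem and find the exact range of their procedure for linear $M$ when $p\ge3$. We then replace the assumptions by a necessary and sufficient one, using different procedures. Section 4 disproves the conjecture and gives its correct form.

## 2. KNOWN PROCEDURES OF INTEGER STOCHASTIC APPROXIMATION

**One-dimensional procedures.** Derman [6] used an up-and-down walk and reported its most frequent position. Mukerjee [12] used isotonic regression, and stressed that observations should eventually stay near the root. Dupač and Herkenrath [7] applied the Robbins–Monro method to the interpolated function and obtained, under additional assumptions, exponentially small error probabilities.

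**The Dupač–Herkenrath procedure.** Let $x^k$, $1\le k\le 2^p$, be the vertices of $Q(x)$. Put $\omega_x^k=\prod_j(1-|x_j-x^k_j|)$ and $\bar M(x)=\sum_k\omega_x^kM(x^k)$. Starting from $X_1\in\mathbb Z^p$, observe all vertices of $Q(X_n)$ in step $n$ and set

$$X_{n+1}=X_n-\frac\gamma n\sum_k\omega_{X_n}^k\bigl(M(X_n^k)+e_n(X_n^k)\bigr),\qquad\gamma>0 .\tag{3}$$

The estimate $\Theta_n$ is a vertex of $Q(X_n)$ at which the average of the observations made so far has the least norm. The following assumptions are used.

* **A.** For some $\bar\theta\in\mathbb R^p$, $r\ge0$ and every $\varepsilon>0$, $\ \inf\{\bar M(x)^T(x-\bar\theta):|x-\bar\theta|>r+\varepsilon\}>0$. (We take the scalar product with its sign, as in Lemma 1 of [8, Sect. 3].)
* **A(0).** A holds, and the ball $|x-\bar\theta|\le r$ lies in the interior of $Q(\bar\theta)$.
* **B.** $\theta^*$ is a vertex of $Q(\bar\theta)$.

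Theorem 2 of [8] asserts that $P(\Theta_n=\theta^*\text{ eventually})=1$ under A(0), B, $|M(x)|\le K(1+|x|)$ and $E|e_n(x)|^4\le K(1+|x|^4)$. It is stated for $p=2$, with the remark that it extends to larger $p$.

The difficulty lies in B. For $p=2$ and $M(x)=F(x-\theta)$ with $F$ symmetric positive definite, B is verified in [8] when $\Lambda(F^2)<(1+\sqrt2)^2$. The same constant is conjectured there for every $p$.

**Discrete optimization via simulation.** Later work mostly concerns a scalar objective. Lim [10] applies stochastic approximation to a piecewise linear interpolation, and Zhang, Zheng and Lavaei [16] exploit discrete convexity. The methods of Hong and Nelson [9] and of Wang, Pasupathy and Schmeiser [15] find local minima. Andradóttir [1] finds global minima on countable sets by random search over the whole set. Cheng et al. [2] obtain sharp sample sizes when each observation reveals an entire loss function. Here we want the global minimum of $|M|$, which need not be discretely convex, from observations at finitely many points.

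Remarks. Sankaranarayanan [14] bounds the Euclidean distance between the real and the lattice minimizer of a quadratic form. Hübner and Schöbel [17] give geometric conditions under which rounding yields an integer minimizer. We know of no earlier work that determines the critical eigenvalue ratio for $p\ge3$.

Theorem 3 below builds on Cover's [4] method of deciding among countably many hypotheses with finitely many errors, and on the use of countable unions of closed sets by Dembo and Peres [5]. What we add is the choice of the observational points, which must remain finite in number. Reporting the most frequent value is Derman's idea.

## 3. MULTIDIMENSIONAL PROCEDURES

We begin with procedure (3). The next assumption follows from A(0) and B. Unlike them, it allows the ball in A to meet the faces of the cubes.

**Assumption B′.** $|\bar\theta-\theta^*|_\infty+r<1$.

**Theorem 1.** *Let A and B′ hold, and let*

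$$|M(x)|^2+E|e_n(x)|^2\le K(1+|x|^2),\qquad x\in\mathbb Z^p,\ n\in\mathbb N.\tag{4}$$

*Then procedure (3) satisfies $P(\Theta_n=\theta^*\text{ eventually})=1$.*

Let $\mathfrak L(\kappa)$ consist of the functions $F(x-\theta)$ with $\theta\in\mathbb R^p$, $F+F^T$ positive definite and $\Lambda(F^TF)\le\kappa^2$.

**Theorem 2.** *Let $p\ge3$ and assume (4). The constant $\Lambda_p$ determined in Section 4 satisfies*

$$\Lambda_p=\frac{\sqrt{\nu_p}+1}{\sqrt{\nu_p}-1},\qquad p<\nu_p<p+\tfrac13,\qquad \lim_{p\to\infty}(\nu_p-p)=\tfrac13 .\tag{5}$$

*If $\kappa^2\le\Lambda_p$, procedure (3) satisfies $P(\Theta_n=\theta^*\text{ eventually})=1$ for every $M\in\mathfrak L(\kappa)$. If $\kappa^2>\Lambda_p$, there is an $M\in\mathfrak L(\kappa)$, with symmetric $F$, for which $P(\Theta_n\ne\theta^*\text{ eventually})=1$.*

Thus (3) can be relied on only up to $\kappa=1+p^{-1/2}+O(p^{-1})$. To go further we need another method.

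A *certificate* for a class $\mathfrak M$ is a triple $(S,C,v)$, where $S\subset\mathbb Z^p$ is finite and nonempty, $C$ is a nonempty closed set of functions $S\to\mathbb R^p$, $v\in\mathbb Z^p$, and

$$M\in\mathfrak M,\quad M|_S\in C\quad\Longrightarrow\quad\theta^*(M)=v .$$

It *fits* $M$ if $M|_S\in C$, and fits *strictly* if $M|_S$ is an interior point of $C$. The distance of two functions on $S$ is $\max_S|f-f'|$.

**Assumption C.** There is a countable family of certificates such that each $M\in\mathfrak M$ is fitted by one of them.

**Assumption C°.** The same holds with strict fitting.

Arrange the family in a sequence $(S_i,C_i,v_i)$, $i\in\mathbb N$, in which every member occurs infinitely often. Fix weights $w(x)>0$ with $\sum_{x\in\mathbb Z^p}w(x)=1$. Put

$$T_i=S_i\quad(\text{rule }\mathcal R_1)\qquad\text{or}\qquad T_i=S_1\cup\dots\cup S_i\quad(\text{rule }\mathcal R_2).$$

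After $n\ge0$ observations, let $N_n(x)$ be the number of those made at $x$, and $M_n(x)$ their average. Call $i$ *admissible* if some $f\in C_i$ satisfies

$$|M_n(x)-f(x)|\le \frac{i}{\log(1+N_n(x))}\qquad\text{for all }x\in S_i\text{ with }N_n(x)>0 .$$

Admissible indices exist because of the repetitions. Let $I_n$ be the least one. Take the next observation at a point of $T_{I_n}$ minimizing $(N_n(x)+1)/w(x)$. Let $\Theta_n$ be the most frequent of $v_{I_1},\dots,v_{I_n}$. Ties are broken in a fixed order.

**Theorem 3.** *(a) A class $\mathfrak M$ can be solved by some procedure if and only if C holds. In that case both $\mathcal R_1$ and $\mathcal R_2$ solve it.*

*(b) If the family satisfies C° and the errors satisfy (2), then under $\mathcal R_2$*

$$P(\Theta_k\ne\theta^*\text{ for some }k\ge n)\le Ke^{-cn},\qquad n\in\mathbb N,$$

*where $K,c>0$ depend on $M\in\mathfrak M$, on the errors and on the procedure.*

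Let $\mathfrak M_0$ be the class of all $M$ satisfying A(0) and B, with no growth condition. Let $\mathfrak M_1$ be the class of all $M$ that are monotone,

$$(M(x)-M(y))^T(x-y)\ge0,\qquad x,y\in\mathbb Z^p,$$

and satisfy

$$\sup_{y\in\mathbb Z^p}u^TM(y)>|M(\theta^*)|\qquad\text{for every unit vector }u.\tag{6}$$

Condition (6) holds whenever $|M(y)|=O(|y|)$ and $\liminf M(y)^Ty/|y|^2>0$ as $|y|\to\infty$: take $y$ nearest to $tu$ and let $t\to\infty$. In particular, $\mathfrak M_1$ contains $\mathfrak L(\kappa)$ for every $\kappa$.

**Theorem 4.** *For every $p$, both $\mathfrak M_0$ and $\mathfrak M_1$ satisfy C°. The sequences of certificates can be chosen so that (a) and (b) below hold.*

*(a) On $\mathfrak M_0$, rule $\mathcal R_1$ almost surely observes eventually only the vertices of $Q(\bar\theta)$.*

*(b) Let $M\in\mathfrak M_1$ satisfy, for some unknown $\theta\in\mathbb R^p$, $\mu>0$ and $\kappa\ge1$,*

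$$M(y)^T(y-\theta)\ge\mu|y-\theta|^2,\qquad |M(y)|\le\kappa\mu|y-\theta|,\qquad y\in\mathbb Z^p.\tag{7}$$

*Then $\mathcal R_1$ almost surely observes eventually only points of $D(\theta^*,7\kappa\sqrt p)$.*

*(c) This radius is of the best order. For $p\ge2$ and $\kappa\ge1$ there is a linear $M\in\mathfrak M_1$ satisfying (7) with the following property. Under standard normal errors, every procedure solving $\mathfrak M_1$ almost surely makes infinitely many observations outside $D(\theta^*,R)$, for each $R<\kappa\sqrt{p-1}/3$.*

The proofs use a lemma on averages. Let $\varepsilon_k(x)$ be the error of the $k$-th observation made at $x$, or $0$ if there is none. Let $\bar\varepsilon_k(x)$ be the mean of $\varepsilon_1(x),\dots,\varepsilon_k(x)$.

**Lemma 1.** *For each $x$, $\bar\varepsilon_k(x)\log(1+k)\to0$ almost surely. Under (2), $P(|\bar\varepsilon_k(x)|>\delta)$ decreases exponentially in $k$ for each $\delta>0$.*

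*Proof of Lemma 1.* The decision to observe $x$ in step $n$ is made before $e_n$ is drawn. Hence the $\varepsilon_k(x)$ are martingale differences whose conditional moments obey the bounds in (1), or in (2).

We may take $s\le2$. Chow's theorem [18, Theorem 2.18] gives $b_k^{-1}\sum_{i\le k}\varepsilon_i(x)\to0$ almost surely if $b_k\uparrow\infty$ and $\sum b_k^{-s}E|\varepsilon_k(x)|^s<\infty$. Take $b_k=k^\eta$ with $1/s<\eta<1$.

Under (2), each coordinate of $\varepsilon_k(x)$ has conditional moment generating function at most $\exp(K't^2)$ for small $|t|$. The exponential Chebyshev inequality gives the second assertion. ∎

*Proof of Theorem 1.* Put $U(x)=(|x-\bar\theta|-r)_+^2$. Its gradient is $2(1-r/|x-\bar\theta|)(x-\bar\theta)$ outside the ball and $0$ on it, and is Lipschitz. By (4),

$$E(U(X_{n+1})\mid e_1,\dots,e_{n-1})\le U(X_n)+\frac{K'}{n^2}(1+U(X_n))-Z_n,\qquad Z_n=\frac\gamma n\nabla U(X_n)^T\bar M(X_n).$$

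By A, $\nabla U^T\bar M$ is nonnegative and is bounded away from zero on each set $\{U\ge\varepsilon\}$. By the Robbins–Siegmund theorem [13], such an inequality implies that, almost surely, $U(X_n)$ converges and $\sum Z_n<\infty$. Since $\sum1/n=\infty$, the limit is $0$.

By B′, eventually $|X_n-\theta^*|_\infty<1$, so that $\theta^*$ is a vertex of $Q(X_n)$. Only finitely many points are observed. From some step on, all vertices of $Q(X_n)$ are therefore among the points observed infinitely often. By Lemma 1, the averages at these points converge to the values of $M$. The uniqueness of $\theta^*$ completes the proof. ∎

*Proof of Theorem 2.* We use the notation and Theorem 5 of Section 4, which includes (5). For $M\in\mathfrak L(\kappa)$ we have $\bar M(x)=F(x-\theta)$, so A holds with $\bar\theta=\theta$ and $r=0$.

Put $G=F^TF$. A unique integer minimizer remains a minimizer under small shifts of $\theta$. Hence $\theta-\theta^*$ is interior to $\mathcal V(G)$. If $\kappa^2\le\Lambda_p$, then $\mathcal V(G)\subset[-1,1]^p$, so B′ holds and Theorem 1 applies.

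If $\kappa^2>\Lambda_p$, take $G$ with $\Lambda(G)\le\kappa^2$ and $x\in\mathcal V(G)$ with $x_1>1$. Put $F=G^{1/2}$ and $\theta=\lambda x$, where $1/x_1<\lambda<1$. Then $2z^TG\theta<z^TGz$ for all integer $z\ne0$, so $\theta^*=0$ is unique. The first part of the preceding proof gives $X_n\to\theta$. As $\theta_1>1$, eventually $0$ is not a vertex of $Q(X_n)$. ∎

*Proof of Theorem 3.* Call $(N_n(y)+1)/w(y)$ the *level* of the step following time $n$, where $y$ is the point then observed. A given $y$ is observed in at most $Ww(y)$ steps of level at most $W$. Therefore

$$\text{at most }W\text{ steps have level}\le W.\tag{8}$$

(i) *Sufficiency.* We work on the event that the convergence in Lemma 1 holds for all $x$. Take a certificate $(S,C,v)$ fitting $M$. It occurs with some index

$$j\ge\max_{x\in S}\sup_k|\bar\varepsilon_k(x)|\log(1+k).$$

This index is admissible at all times, with $f=M|_S$. Hence $I_n\le j$ for all $n$, and finitely many points are observed.

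Put $I=\liminf I_n$. Then $I_n=I$ infinitely often. If a point of $T_I$ were observed only finitely often, all these steps would have bounded levels, contrary to (8). Thus $N_n\to\infty$ and $M_n\to M$ on $T_I$. Since $I$ is admissible infinitely often and $C_I$ is closed, the certificate $I$ fits $M$.

By Lemma 1, every index $i$ that fits $M$ and has $S_i\subset T_I$ is eventually admissible. Consequently

$$I_n=I\text{ eventually, and }I\le i\text{ for every fitting }i\text{ with }S_i\subset T_I.\tag{9}$$

As $v_I=\theta^*$, eventually $\Theta_n=\theta^*$.

(ii) *Necessity.* Let a procedure solve $\mathfrak M$, and take independent standard normal errors. For finite $S$, $v\in\mathbb Z^p$ and $k\le N$, let $\pi_N$ be the probability that the first $N$ steps observe only points of $S$ and that $\Theta_n=v$ for $k\le n\le N$.

This probability depends only on $f=M|_S$ and is defined for every $f:S\to\mathbb R^p$. It is continuous in $f$, because a normal law depends continuously on its mean in total variation. It does not increase with $N$. Hence

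$$C_{S,v,k}=\{f:\lim_N\pi_N(f)\ge\tfrac12\}$$

is closed. If $M\in\mathfrak M$ and $M|_S\in C_{S,v,k}$, then $\Theta_n=v$ eventually with positive probability, so $v=\theta^*(M)$. The nonempty sets $C_{S,v,k}$ therefore give countably many certificates. Each $M\in\mathfrak M$ is fitted by the one with $v=\theta^*(M)$ and with $S,k$ large enough.

(iii) *Exponential bound.* Fix an index $j$ fitting $M$ strictly. Choose $\delta>0$ so that $C_j$ contains the closed $\delta$-ball about $M|_{S_j}$, and so that $\operatorname{dist}(M|_{S_i},C_i)>2\delta$ for every nonfitting $i<j$.

For $x\in T_j$, let $L(x)$ be the least positive integer such that

$$|\bar\varepsilon_k(x)|\le\delta\quad\text{and}\quad j/\log(1+k)\le\delta\qquad\text{for all }k\ge L(x).$$

By Lemma 1, $W=\max_{x\in T_j}L(x)/w(x)$ has an exponentially decreasing tail.

Suppose $v_{I_n}\neq\theta^*$. If $I_n>j$, then $j$ is not admissible, so $N_n(x)<L(x)$ for some $x\in S_j$. Otherwise $I_n<j$ is admissible without fitting, so $N_n(x)<L(x)$ for some $x\in S_{I_n}$. Under $\mathcal R_2$, the point $x$ belongs to $T_j\cap T_{I_n}$ in both cases. The next step thus has level at most $W$.

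By (8), this happens for at most $W$ values of $n$. Hence $\Theta_n=\theta^*$ for all $n>2W$, which proves (b). ∎

*Proof of Theorem 4.* (i) *The class $\mathfrak M_0$.* Let $M\in\mathfrak M_0$, $Q=Q(\bar\theta)$, and let $S$ be the vertex set of $Q$. By A(0), $\bar M(x)^T(x-\bar\theta)$ has a positive lower bound on $\partial Q$.

If $M'\in\mathfrak M_0$ is close enough to $M$ on $S$, then $\bar M'(x)^T(x-\bar\theta)>0$ on $\partial Q$ as well. By Brouwer's theorem, $\bar M'$ has a zero inside $Q$. By A(0) for $M'$, all its zeros are interior to its own cube $Q(\bar\theta')$. Thus $Q(\bar\theta')=Q$, and B gives $\theta^*(M')\in S$. After shrinking the neighbourhood, $\theta^*(M')=\theta^*(M)$.

Inside this neighbourhood choose a closed ball $C$ with rational centre and radius, having $M|_S$ in its interior. The triples $(S,C,\theta^*(M))$ so obtained form a countable family, which proves C°. Any member that fits a function of $\mathfrak M_0$ is based on that function's cube, so (a) follows from (9).

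(ii) *The class $\mathfrak M_1$.* For $v\in\mathbb Z^p$, $R\in\mathbb N$ and $f$ defined on $D=D(v,R)$, put

$$\ell_f(x)=\begin{cases}|f(x)|,&x\in D,\\[2pt] \displaystyle\max_{y\in D}\frac{f(y)^T(x-y)}{|x-y|},&x\in\mathbb Z^p\setminus D,\end{cases}\qquad \Delta_{v,R}(f)=\inf_{x\ne v}\ell_f(x)-|f(v)| .$$

The function $\Delta_{v,R}$ is Lipschitz in $f$. Monotonicity gives $|M(x)|\ge\ell_M(x)$ for all $x$, so $\Delta_{v,R}(M)\ge0$ implies $v=\theta^*$. Hence $(D(v,R),\{\Delta_{v,R}\ge0\},v)$ is a certificate. We list these so that $(v,R)$ first occurs before $(v,R+1)$ does.

Write $m^*=|M(\theta^*)|$. By (6) and compactness of the sphere, there are a finite set $Y$ and a $\delta>0$ with $\max_{y\in Y}u^TM(y)\ge m^*+2\delta$ for all unit vectors $u$. For $y\in Y$, the difference $(x-y)/|x-y|-x/|x|$ tends to zero as $|x|\to\infty$. For large $R$ we therefore have $Y\subset D(\theta^*,R)$ and $\ell_M\ge m^*+\delta$ outside $D(\theta^*,R)$. Since $\theta^*$ is unique, $\Delta_{\theta^*,R}(M)>0$. This proves C°.

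(iii) *Assertion (b).* Put $h=\sqrt p/2$. Rounding $\theta$ shows that $m^*\le\kappa\mu h$, whence $|\theta^*-\theta|\le\kappa h$. Let $R_0=\lceil11\kappa h\rceil\le7\kappa\sqrt p$ and $x\notin D(\theta^*,R_0)$. Then $|x-\theta|>10\kappa h$. Choose an integer point

$$y=\theta+5\kappa h\,\frac{x-\theta}{|x-\theta|}+d,\qquad|d|\le h .$$

The number $t=|y-\theta|$ lies in $[4\kappa h,6\kappa h]$, so $y\in D(\theta^*,R_0)$. Moreover $x-y=\lambda(y-\theta-d')$, where $\lambda=|x-\theta|/(5\kappa h)-1>1$ and $d'=(1+1/\lambda)d$ has norm at most $2h$. By (7),

$$\frac{M(y)^T(x-y)}{|x-y|}\ge\frac{\mu t(t-2\kappa h)}{t+2h}\ge\frac43\kappa\mu h>m^* .$$

Thus $(\theta^*,R_0)$ fits $M$. The index $I$ in (9) belongs to some $(\theta^*,R)$. If $R>R_0$, the first occurrence of $(\theta^*,R_0)$ would contradict (9). This proves (b).

(iv) *Assertion (c).* Take

$$M(x)=\bigl(x_1,\ \kappa(x_2-\tfrac13),\dots,\kappa(x_p-\tfrac13)\bigr)^T .$$

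Here $\theta^*=0$ and $m^*=\kappa\sqrt{p-1}/3$. Fix $0<R<R'<m^*$. Let $H$ be a primitive of $t\mapsto\max(-R,\min(t,R))$, and put

$$g_1(x)=H(x_1)+\frac\kappa2\sum_{j\ge2}(x_j-\tfrac13)^2,\qquad g_2(x)=R'x_1-K+\frac\varepsilon2|x-c|^2 ,$$

where $0<\varepsilon\le1$ and $|c|\le1$. Choose successively:

* $K$ such that $g_2<g_1$ on $D(0,R)$ for all such $\varepsilon,c$;
* a positive integer $t$ with $R't-K>g_1(t\iota)$;
* $\varepsilon$ with $R'+\varepsilon(t+1)<m^*$;
* $c$ outside countably many hyperplanes, so that $|\nabla g_2|$ is one-to-one on $\mathbb Z^p$.

Let $M'=\nabla g_2$ where $g_2>g_1$, and $M'=\nabla g_1$ elsewhere. This is a subgradient of the convex function $g=\max(g_1,g_2)$, hence monotone. It equals $M$ on $D(0,R)$.

We have $|\nabla g_1|\ge m^*$ on $\mathbb Z^p$, $|M'(t\iota)|<m^*$, and $|\nabla g_2(x)|\to\infty$ as $|x|\to\infty$. So $|M'|$ has a unique minimizer, different from $0$. Further, $|M'(y)|=O(|y|)$ and $M'(y)^Ty\ge g(y)-g(0)\ge\varepsilon|y|^2/4$ for large $|y|$. Hence $M'\in\mathfrak M_1$.

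Suppose (c) fails. Then, for some $k$, the event that all observations after step $k$ lie in $D(0,R)$ and $\Theta_n=0$ eventually has positive probability under $M$. The laws of the first $k$ steps under $M$ and $M'$ are equivalent. Given these steps, the event has the same conditional probability under both. It therefore has positive probability under $M'$, which contradicts $\theta^*(M')\ne0$. ∎

*Remark 1.* The class defined by A alone cannot be solved. Indeed, let $M(\theta^*)\ne0$ and let $S$ be finite. Changing $M$ to $0$ at one distant point preserves $M|_S$, and preserves A with a larger $r$, but it moves $\theta^*$. So no certificate fits $M$.

*Remark 2.* The small final set of points is proved for $\mathcal R_1$ and the exponential bound for $\mathcal R_2$. We do not claim both for one rule. Nor do we claim that these rules are computationally as cheap as (3).

## 4. INTEGER MINIMA OF QUADRATIC FORMS

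Let $G$ be symmetric positive definite. An integer point $v$ minimizes $(z-\theta)^TG(z-\theta)$ over $z\in\mathbb Z^p$ exactly when $\theta-v$ lies in the Voronoi cell

$$\mathcal V(G)=\{x\in\mathbb R^p:\ 2z^TGx\le z^TGz\ \text{ for all }z\in\mathbb Z^p\}.$$

Put

$$\varrho(G)=\max_{x\in\mathcal V(G)}|x|_\infty,\qquad\Lambda_p=\inf\{\Lambda(G):\varrho(G)\ge1\}.$$

In these terms, [8] proves $\Lambda_2=(1+\sqrt2)^2$ and conjectures $\Lambda_p=\Lambda_2$ for all $p$.

Let $p\ge3$ and $m=p-1$. For $b\in[0,\infty)^m$ with $q=|b|^2<1$, write

$$B=\sum_kb_k,\qquad\Gamma=\sum_{j<k}b_jb_k|b_j-b_k|,\qquad V=B+\frac{\Gamma}{1-q}.$$

Call a pair $(\alpha,b)$ with $\alpha\ge0$ *feasible* if $\alpha(\alpha+V)\ge1$. Let $\beta_p$ be the infimum of $\alpha^2+q$ over feasible pairs.

**Theorem 5.** *For $p\ge3$ we have $\Lambda_p=1/(1-\beta_p)$, and (5) holds. If $\Lambda(G)\le\Lambda_p$, then $\varrho(G)\le1$. For every $\Lambda>\Lambda_p$ there are $G$ with $\Lambda(G)\le\Lambda$ and $x\in\mathcal V(G)$ with $x_1>1$.*

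In particular $\Lambda_p<2+\sqrt3<\Lambda_2$, so the conjecture fails for every $p\ge3$, and $\Lambda_p\to1$. Two lemmas reduce the theorem to an inequality.

**Lemma 2.** *If $x\in\mathcal V(G)$, then $x\in\mathcal V(I-aa^T)$ for some $a$ with $|a|^2\le1-1/\Lambda(G)$.*

**Lemma 3.** *Let $a=(\alpha,b)$ have nonnegative coordinates, and let $\beta=|a|^2\le2/(1+\sqrt p)$. Then*

$$\max\{x_1:x\in\mathcal V(I-aa^T)\}=1+\frac{1-q}{2(1-\beta)}\bigl(\alpha(\alpha+V)-1\bigr).\tag{10}$$

*Proof of Lemma 2.* Scale $G$ so that its largest eigenvalue is $1$. Then $J=I-G$ is positive semidefinite, with norm $1-1/\Lambda(G)$. Put $a=Jx/(x^TJx)^{1/2}$, or $a=0$ if $x^TJx=0$.

By the Schwarz inequality, $(a^Ty)^2\le y^TJy$ for all $y$, with equality at $y=x$. This gives the bound on $|a|$. With $G'=I-aa^T$ and any integer $z$, it also gives

$$(z-x)^TG'(z-x)\ge(z-x)^TG(z-x)\ge x^TGx=x^TG'x .\qquad∎$$

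*Proof of Lemma 3.* Put $G=I-aa^T$ and $A=\alpha+B$. The form $u^2+\sqrt m\,uv$ has largest eigenvalue $(1+\sqrt p)/2$. Therefore

$$a_jA\le a_j^2+\sqrt m\,a_j\sqrt{\beta-a_j^2}\le\beta(1+\sqrt p)/2\le1 .$$

It follows that

$$z^TGz=\sum_j(1-a_jA)z_j^2+\sum_{j<k}a_ja_k(z_j-z_k)^2=:\sum_lc_l(u_l^Tz)^2\tag{11}$$

has all coefficients $c_l\ge0$. Such forms are said to be of Voronoi's first kind, and their cells are known to be sums of segments [3], [11]. We verify directly the consequence needed:

$$2\max_{x\in\mathcal V(G)}x_1=\sum_lc_l|u_l^Th|,\qquad h=G^{-1}\iota=\iota+\frac{\alpha a}{1-\beta}.\tag{12}$$

Let $z(t)$ be the indicator vector of $\{j:h_j>t\}$. Since $h\ge0$, we have $h=\int_0^\infty z(t)\,dt$. For $x\in\mathcal V(G)$,

$$2x_1=2h^TGx\le\int_0^\infty z(t)^TGz(t)\,dt=\sum_lc_l|u_l^Th| .$$

Equality holds for the point defined by $2Gx=\sum_lc_l\operatorname{sign}(u_l^Th)u_l$. This point lies in $\mathcal V(G)$, because $|u_l^Tz|\le(u_l^Tz)^2$ for integer $z$. So (12) holds.

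We now evaluate the sum in (12). The first group of terms in (11) contributes

$$\sum_j(1-a_jA)h_j=(1,\dots,1)Gh=1 .$$

For $k\ge2$ we have $h_1-h_k=(1-q-\alpha a_k)/(1-\beta)$. This is nonnegative, since $q+\alpha a_k\le A\max_jb_j\le1$. The pairs $(1,k)$ thus contribute $\alpha(B(1-q)-\alpha q)/(1-\beta)$. The remaining pairs contribute $\alpha\Gamma/(1-\beta)$. Altogether

$$2\max x_1=1+\frac{\alpha(1-q)V-\alpha^2q}{1-\beta},$$

which is (10) because $\beta=\alpha^2+q$. ∎

*Proof of Theorem 5.* Consider a pair with $\alpha,q>0$ and $\alpha^2+q=2/(1+s)$, where $s>1$. Put $t=s(s+1)q-(s-1)$. Expansion gives

$$(1-\alpha^2)^2=(s^2-1)\alpha^2q+\frac{t^2}{(s+1)^2}.$$

Hence the pair is feasible if and only if

$$\frac{V^2}{q}\ge s^2-1+\frac{t^2}{(s+1)^2\alpha^2q}.\tag{13}$$

We write $\sigma^2=(m^2-1)/(3m^2)$, which is positive.

(i) *Construction of feasible pairs.* Given $s$, take $q=(s-1)/(s(s+1))$, so that $t=0$. Let

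$$b_k=c(1+\tau\xi_k),\qquad\xi_k=(m+1-2k)/m,\qquad0<\tau<1 .$$

We have $\sum\xi_k=0$, $\sum\xi_k^2=m\sigma^2$ and $\sum_{j<k}(\xi_j-\xi_k)=m^2\sigma^2$. The constant $c>0$ is fixed by $q=c^2m(1+\tau^2\sigma^2)$. Then $B=cm$ and $\Gamma\ge c^3(1-\tau)^2\tau m^2\sigma^2$. From $V\ge B+\Gamma$,

$$\frac{V^2}q\ge\frac m{1+\tau^2\sigma^2}\left(1+\frac{q(1-\tau)^2\tau\sigma^2}{1+\tau^2\sigma^2}\right)^2.\tag{14}$$

For $s^2=p$ and small $\tau$, the right side exceeds $m=s^2-1$. By continuity, (13) can also be satisfied with some $s^2>p$. Thus $\beta_p<2/(1+\sqrt p)<1$.

By compactness, $\beta_p$ is attained. At a minimizing pair $\alpha$ and $q$ are positive, since otherwise $\alpha(\alpha+V)<1$. Define $\nu_p$ by $\beta_p=2/(1+\sqrt{\nu_p})$. We have shown that $\nu_p>p$.

Next take $s^2=p+d$ with fixed $0<d<1/3$, and $\tau=q=p^{-1/2}+O(p^{-1})$. The right side of (14) becomes

$$m\bigl(1+\sigma^2q^2+O(q^3)\bigr)=m+\tfrac13+O(p^{-1/2}).$$

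For large $p$ this exceeds $s^2-1=m+d$. Hence $\liminf(\nu_p-p)\ge1/3$.

(ii) *The bound $\nu_p<p+1/3$.* Take a minimizing pair, ordered so that $b_1\ge\dots\ge b_m$. Put $s^2=\nu_p$ and $d=\nu_p-p>0$. We first prove a weighted form of the classical bound of Gini's mean difference by the standard deviation.

With $r_k=\sum_{j<k}b_j^2-\sum_{j>k}b_j^2$ we have $\Gamma=\sum b_kr_k$. If $[-q,q]$ is cut into consecutive intervals of lengths $2b_k^2$, their midpoints are the $r_k$. Integrating $u$ and $u^2$ over $[-q,q]$, and using $\sum b_k^6\ge q^3/m^2$, we get

$$\sum b_k^2r_k=0,\qquad\sum b_k^2r_k^2=\tfrac13\Bigl(q^3-\sum b_k^6\Bigr)\le\sigma^2q^3 .$$

Thus $\Gamma=\sum b_kr_k(1-Bb_k/q)$, and the Schwarz inequality gives $\Gamma^2\le\sigma^2q^3(m-B^2/q)$. A second application gives

$$\frac{V^2}q\le\left(\frac B{\sqrt q}+\frac{\sigma q}{1-q}\sqrt{m-\frac{B^2}q}\right)^2\le m+m\sigma^2\Bigl(\frac q{1-q}\Bigr)^2.\tag{15}$$

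Now $m\sigma^2=p(p-2)/(3(p-1))$, and

$$0<\frac q{1-q}\le\frac q{1-\beta_p}=\frac1s\Bigl(1+\frac t{s-1}\Bigr),\qquad\alpha^2q\le\frac{\beta_p^2}4=\frac1{(s+1)^2}.$$

Combining these with (13), (15) and $s^2>p$, and using the Schwarz inequality once more, we obtain

$$d+t^2\le\frac{p-2}{3(p-1)}\Bigl(1+\frac t{s-1}\Bigr)^2\le\frac{p-2}{3(p-1)}\,(d+t^2)\Bigl(\frac1d+\frac1{(s-1)^2}\Bigr).$$

Consequently

$$\frac1d\ge3+\frac3{p-2}-\frac1{(\sqrt p-1)^2}>3,$$

because $3(\sqrt p-1)^2-(p-2)=2(\sqrt p-\tfrac32)^2+\tfrac12>0$. So $d<1/3$, and together with (i) this gives $\nu_p-p\to1/3$.

(iii) *Identification of $\Lambda_p$.* Let $\Lambda(G)\le1/(1-\beta_p)$ and $x\in\mathcal V(G)$. Take $a$ from Lemma 2, so that $|a|^2\le\beta_p$. Permutations and sign changes of coordinates preserve $\mathbb Z^p$, and the cell is symmetric about $0$. We may therefore assume $a=(\alpha,b)\ge0$ and $x_1=|x|_\infty$.

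If $x_1\ge1$, then $(\alpha,b)$ is feasible by (10). This forces $|a|^2=\beta_p$ and $\Lambda(G)=1/(1-\beta_p)$. If $x_1>1$, the pair would stay feasible after a small decrease of $\alpha$, which is impossible. Hence $\varrho(G)\le1$, with strict inequality when $\Lambda(G)<1/(1-\beta_p)$.

Conversely, a minimizing pair gives $G=I-aa^T$ with $\Lambda(G)=1/(1-\beta_p)$ and, by (10), $\varrho(G)\ge1$. Therefore

$$\Lambda_p=\frac1{1-\beta_p}=\frac{\sqrt{\nu_p}+1}{\sqrt{\nu_p}-1}.$$

Since $\beta_p<2/(1+\sqrt p)$, Lemma 3 still applies after a small increase of $\alpha$. The cell then contains a point with $x_1>1$, while $\Lambda(G)$ is arbitrarily close to $\Lambda_p$. ∎

*Remark 3.* Given $\Lambda>1$, put $\nu=((\Lambda+1)/(\Lambda-1))^2$. For $p\ge3$, the assertion "$\varrho(G)<1$ whenever $\Lambda(G)\le\Lambda$" is true if $p\le\nu-\frac13$ and false if $p\ge\nu$. At most one dimension lies between, and there the value of $\beta_p$ decides.

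#### References

[1] *S. Andradóttir*: Simulation optimization with countably infinite feasible regions: Efficiency and convergence. ACM Trans. Model. Comput. Simul. 16 (2006), 357–374.

[2] *H. Cheng, Y. Zheng, M. Molinaro, A. Basu*: Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

[3] *J. H. Conway, N. J. A. Sloane*: Low-dimensional lattices VI. Proc. Roy. Soc. London A 436 (1992), 55–68.

[4] *T. M. Cover*: On determining the irrationality of the mean of a random variable. Ann. Statist. 1 (1973), 862–871.

[5] *A. Dembo, Y. Peres*: A topological criterion for hypothesis testing. Ann. Statist. 22 (1994), 106–117.

[6] *C. Derman*: Non-parametric up-and-down experimentation. Ann. Math. Statist. 28 (1957), 795–797.

[7] *V. Dupač, U. Herkenrath*: Stochastic approximation on a discrete set and the multi-armed bandit problem. Comm. Statist. Sequential Analysis 1 (1982), 1–26.

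[8] *V. Dupač, U. Herkenrath*: On integer stochastic approximation. Aplikace matematiky 29 (1984), 372–383.

[9] *L. J. Hong, B. L. Nelson*: Discrete optimization via simulation using COMPASS. Oper. Res. 54 (2006), 115–129.

[10] *E. Lim*: Stochastic approximation over multidimensional discrete sets with applications to inventory systems and admission control of queueing networks. ACM Trans. Model. Comput. Simul. 22 (2012), no. 4.

[11] *S. T. McCormick, B. Peis, R. Scheidweiler, F. Vallentin*: A polynomial time algorithm for solving the closest vector problem in zonotopal lattices. arXiv:2004.07574.

[12] *H. G. Mukerjee*: A stochastic approximation by observations on a discrete lattice using isotonic regression. Ann. Statist. 9 (1981), 1020–1025.

[13] *H. Robbins, D. Siegmund*: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, Academic Press, 1971, 233–257.

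[14] *S. Sankaranarayanan*: Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119.

[15] *H. Wang, R. Pasupathy, B. W. Schmeiser*: Integer-ordered simulation optimization using R-SPLINE. ACM Trans. Model. Comput. Simul. 23 (2013), no. 3.

[16] *H. Zhang, Z. Zheng, J. Lavaei*: Gradient-based algorithms for convex discrete optimization via simulation. Oper. Res., doi:10.1287/opre.2022.2295.

[17] *R. Hübner, A. Schöbel*: When is rounding allowed in integer nonlinear optimization? European J. Oper. Res. 237 (2014), 404–410.

[18] *P. Hall, C. C. Heyde*: Martingale Limit Theory and Its Application. Academic Press, 1980.

#### Summary

The unique integer minimizer of $|M|$ is to be found from noisy values of $M:\mathbb Z^p\to\mathbb R^p$. For $p\ge3$, linear $M$ with positive definite symmetric part, and error variances of at most quadratic growth, we determine the largest condition number up to which the Dupač–Herkenrath procedure always succeeds. It tends to $1$ as $p\to\infty$, and their conjecture is false for every $p\ge3$.

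When the errors have, at each point, a bounded moment of order above one, we characterize the classes in which the minimizer can be identified almost surely from observations at finitely many points. These include the class treated by Dupač and Herkenrath, without growth conditions, and the class of monotone functions satisfying the range condition (6). In both classes one rule has exponentially small error probabilities under exponential moments. For monotone functions satisfying (7), another rule eventually confines its observations to a ball whose radius has the optimal order $\kappa\sqrt p$ for $p\ge2$.
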